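# Sharp worst-case stability margins for distributed-parameter negative imaginary systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst case of the optimal gap-metric stability margin is determined for negative imaginary plants with prescribed, distinct DC and instantaneous gain matrices. It equals $\sin((\pi-\Theta)/4)$, where $\Theta$ is an angle between the two matrices. In particular, every strictly proper negative imaginary plant, rational or not and of any size, can be stabilised with margin at least $\sin(\pi/8)$. The controllers are explicit functions of a positive real square root formed from the plant. For plants with continuous frequency response, apart from finitely many nonzero undamped modes, they are stable and negative imaginary whenever $G(\infty)\le 0\le G(0)$. For strictly proper plants of this kind with DC gain at most $g$, the margin that can be guaranteed along the whole homotopy $\tau G$, $\tau\in[0,1]$, is shown to be asymptotic to $\pi^2/(2\log g)$ as $g\to\infty$.

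## 1 Introduction

Negative imaginary systems (Lanzon and Petersen, 2008) model structures with colocated force actuators and position sensors. Their stability theory has been extended to undamped modes (Xiong et al., 2010), free body dynamics (Mabrok et al., 2014) and arbitrary feedthrough terms (Lanzon and Chen, 2017). For distributed-parameter systems, Khong et al. (2018) showed that a negative imaginary plant $G$ and a strictly negative imaginary controller $\bar G$ form a stable loop along the homotopy $\tau G$, $\tau\in[0,1]$, exactly when quadratic constraints hold at the frequencies $0$ and $\infty$. Converse theorems are given by Khong et al. (2023).

These results decide stability from two frequencies, but do not bound the closed-loop gain. The usual measure of the latter is the gap-metric stability margin $b(G,\bar G)$, whose supremum over controllers is denoted by $b_{\rm opt}(G)$ (Glover and McFarlane, 1989; Georgiou and Smith, 1990). It is classical that $b_{\rm opt}(G)\ge1/\sqrt2$ for every positive real plant. No counterpart appears to be known for negative imaginary plants. The multiplier that describes them degenerates at $0$ and $\infty$, and arbitrarily many resonances may lie in between.

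This paper asks how much robustness the two matrices $G(0)$ and $G(\infty)$ guarantee on their own. When they are distinct, the answer is
$$
\min_G\, b_{\rm opt}(G)=\sin\frac{\pi-\Theta}{4}. \tag{1}
$$
Here the minimum is over the negative imaginary plants with these two gains, and $\Theta$ is the largest root in $(0,\pi)$ of
$$
\det\big[(I+G(\infty)G(0))\sin\theta-(G(0)-G(\infty))\cos\theta\big]=0 .
$$
Neither the order of the plant nor the number of inputs enters, and $G(s)$ need not be symmetric.

Two further results are obtained for the plants considered by Khong et al. (2018). If $G(\infty)\le0\le G(0)$, the margin (1) is delivered by a stable negative imaginary controller. If $G(\infty)=0$ and $G(0)\le gI$, the worst case of the best margin along the whole homotopy is $(1+o(1))\pi^2/(2\log g)$ as $g\to\infty$.

The closest earlier work is that of Kanno et al. (2007), who related a phase/gain condition on marginally stable plants to the loop-shaping level $\sqrt{4+2\sqrt2}=1/\sin(\pi/8)$. This level is the known optimum for the double integrator. Closed-form optimal controllers for passive networks can be found in Pates (2022), and negative imaginary approximations of optimal controllers are computed in Mabrok (2022). The proofs below use the classical network-theoretic device of substituting a positive real function for the Laplace variable. The main new step is that, after an orthogonal change of coordinates, the plant is obtained from a single second-order mode by a matrix substitution of this kind.

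Section 2 collects notation and background. The lower bound in (1) is derived in Section 3, and negative imaginary controllers are treated in Section 4. Sharpness is proved in Section 5, and Section 6 deals with the homotopy. Sections 7 and 8 contain a comparison with the literature and examples, and Section 9 concludes.

## 2 Notation and preliminaries

Let $\mathbb C_+$ be the open right half plane and $\hat{\mathbb C}_+$ its closure, including $\infty$. The Euclidean and spectral norms are written $|\cdot|$ and $\|\cdot\|$. For a square matrix $A$, put $\Re A=(A+A^*)/2$ and $\Im A=(A-A^*)/(2j)$. The matrix is *accretive* if $\Re A\ge0$, and its *graph* is $\{(u,Au)\}$.

All transfer functions are real, i.e. $G(\bar s)=\overline{G(s)}$. A transfer function is *positive real* if it is analytic and accretive on $\mathbb C_+$. The bounded analytic functions on $\mathbb C_+$ form $\mathbf H_\infty$, and those that extend continuously to $\hat{\mathbb C}_+$ form $\mathbf S$.

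Let $\hat{\mathbf N}$ (resp. $\mathbf N_s$) consist of the $G\in\mathbf S^{n\times n}$ with $\Im G(j\omega)\le0$ (resp. $<0$) for all $\omega\in(0,\infty)$. Let $\mathbf N$ consist of the finite sums
$$
G(s)=G_s(s)+\sum_k\Big(\frac{-jR_k}{s-j\omega_k}+\frac{jR_k^T}{s+j\omega_k}\Big), \tag{2}
$$
with $G_s\in\hat{\mathbf N}$, $R_k=R_k^*\ge0$ and distinct $\omega_k>0$. These are the classes of Khong et al. (2018), with the principal parts displayed and continuity understood up to the boundary.

A larger class admits free body dynamics and infinitely many undamped modes. Write $G\in\mathbf N_e$ if $G$ is analytic on $\mathbb C_+$, the real-axis limit $G(\infty)=\lim_{\sigma\to\infty}G(\sigma)$ exists and is symmetric, and $s(G(s)-G(\infty))$ is positive real. Such a $G$ is *strictly proper* if $G(\infty)=0$. It *has a DC gain* if $G(0)=\lim_{\sigma\downarrow0}G(\sigma)$ exists and is symmetric, in which case $G(0)\ge G(\infty)$.

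The next lemma is a version of a standard fact; see Xiong et al. (2010) for the rational case.

**Lemma 1.** *Every $G\in\mathbf N$ belongs to $\mathbf N_e$ and has a DC gain.*

**Proof.** The matrices $G_s(0)$ and $G_s(\infty)$ are real, so their imaginary parts have zero trace. These parts are also negative semidefinite, so both matrices are symmetric.

For a vector $x$, the harmonic function $\Re[s\,x^*(G_s(s)-G_s(\infty))x]$ is nonnegative on $j\mathbb R$ and is $o(|s|)$. By the Phragmén–Lindelöf principle it is nonnegative on $\mathbb C_+$.

The $k$th term in (2) equals $(R_k+R_k^T)/\omega_k$ at $s=0$. Its product with $s$ is
$$
j(R_k^T-R_k)+\frac{\omega_kR_k}{s-j\omega_k}+\frac{\omega_kR_k^T}{s+j\omega_k},
$$
which is accretive on $\mathbb C_+$. ∎

**Definition 2.** For $G$ and $\bar G$ meromorphic on $\mathbb C_+$, let
$$
P(G,\bar G)=\begin{bmatrix}I\\G\end{bmatrix}(I-\bar GG)^{-1}\begin{bmatrix}I&-\bar G\end{bmatrix}.
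$$
The positive feedback interconnection $[G,\bar G]$ is *internally stable* if $P(G,\bar G)$ exists and belongs to $\mathbf H_\infty$. Its *margin* is then $b(G,\bar G)=\|P(G,\bar G)\|_\infty^{-1}$, and is zero otherwise. Set $b_{\rm opt}(G)=\sup_{\bar G}b(G,\bar G)$.

Pointwise, $P=P(G,\bar G)$ is the projection onto the graph of $G$ along $\{(\bar Gy,y)\}$. With $\hat\Delta=\left[\begin{smallmatrix}0&\Delta\\0&0\end{smallmatrix}\right]$ one has $P(G,\bar G+\Delta)=(I-P\hat\Delta)^{-1}P(I-\hat\Delta)$. Hence, for $\Delta\in\mathbf H_\infty$,
$$
b(G,\bar G+\Delta)\ge\frac{b(G,\bar G)-\|\Delta\|_\infty}{1+\|\Delta\|_\infty}. \tag{3}
$$

Three classical facts are needed.

**(a) Pick matrices.** If $\Phi$ is positive real and $s_i\in\mathbb C_+$, the block matrix with entries $(\Phi(s_i)^*+\Phi(s_k))/(\bar s_i+s_k)$ is positive semidefinite.

**(b) Square roots** (Kato, 1966, Section V.3.11). An accretive matrix $A$ has the square root
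$$
A^{1/2}=\frac1\pi\int_0^\infty\lambda^{-1/2}A(\lambda I+A)^{-1}d\lambda,
$$
whose numerical range lies in the closed sector $|\arg z|\le\pi/4$. Since $\|A(\lambda I+A)^{-1}\|\le\min(1,\|A\|/\lambda)$, this root preserves analyticity in a parameter and satisfies $\|A^{1/2}\|\le\frac4\pi\|A\|^{1/2}$.

**(c) Von Neumann's inequality**, in matrix-valued form (see Paulsen, 2002). For $f\in\mathbf S^{k\times l}$, the function $f((1-z)/z)$ is a uniform limit of polynomials on the disc $|2z-1|\le1$. If $\|2X-I\|\le1$, substituting $X$ for $z$ in each entry defines a block matrix $f[X]$, and
$$
\|f[X]\|\le\|f\|_\infty .
$$
The substitution respects sums and products, and preserves continuity and analyticity of $X$ in a parameter. The condition on $X$ is equivalent to $\Re[X^*(I-X)]\ge0$. It holds for $X=(I+V)^{-1}$ with $V$ accretive, in which case $f[X]$ is written $f(V)$.

The following stability test is used only in Theorem 9(ii).

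**Proposition 3** (Khong et al., 2018, Section 4). *Let $G\in\mathbf N$ and $\bar G\in\mathbf N_s$. Suppose that for each $s\in\{0,\infty\}$ some Hermitian $\Pi_s$ satisfies*
$$
\begin{bmatrix}\bar G(s)\\I\end{bmatrix}^*\Pi_s\begin{bmatrix}\bar G(s)\\I\end{bmatrix}<0,\qquad
\begin{bmatrix}I\\\tau G(s)\end{bmatrix}^*\Pi_s\begin{bmatrix}I\\\tau G(s)\end{bmatrix}\ge0\quad\forall\tau\in[0,1].
$$
*Then $[\tau G,\bar G]$ is internally stable for every $\tau\in[0,1]$.*

## 3 Guaranteed margins for negative imaginary transfer functions

This section proves the lower bound in (1). The plant is first expressed through a positive real function, which is then substituted into a scalar feedback loop.

**Definition 4.** For real symmetric matrices $D\le F$ with $D\ne F$, the *angle* $\Theta(D,F)$ is the largest $\theta\in(0,\pi)$ for which $(I+DF)\sin\theta-(F-D)\cos\theta$ is singular. Put $\Theta(D,D)=0$.

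To see that the angle exists, define
$$
C=(I+D^2)^{-1/2},\quad E=C(F-D)C,\quad T=I\cot\theta-D,\quad U=\begin{bmatrix}C&-DC\\DC&C\end{bmatrix}.
$$
The matrix $U$ is orthogonal. Multiplying the matrix in Definition 4 by $C$ on both sides gives $(I-TE)\sin\theta$. If $E\neq0$, the largest eigenvalue of $E^{1/2}TE^{1/2}$ is continuous in $\theta$, tends to $\infty$ as $\theta\downarrow0$, and is nonpositive near $\pi$. So $\Theta$ is the largest $\theta$ at which this eigenvalue equals $1$, and
$$
E^{1/2}TE^{1/2}\le I\ \text{ for }\theta\ge\Theta,\quad\text{with strict inequality for }\theta>\Theta. \tag{4}
$$
For scalars, $\Theta=\arctan F-\arctan D$. For $D=0$, $\Theta=\arctan\|F\|$.

Given $G\in\mathbf N_e$, put $D=G(\infty)$. An angle $\theta\in(0,\pi)$ is called *admissible* for $G$ in either of two cases:

1. $G$ has a DC gain $F$ and $\theta\ge\Theta(D,F)$;
2. $D=0$ and $\theta=\pi/2$.

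**Lemma 5.** *Let $\theta$ be admissible for $G\in\mathbf N_e$. There is a positive real $V$ such that, for all $s\in\mathbb C_+$, the graph of $G(s)$ is the column space of*
$$
U\begin{bmatrix}I+V(s)^2\cos\theta\\V(s)^2\sin\theta\end{bmatrix}. \tag{5}
$$
*Moreover, $V(\sigma)\to0$ as $\sigma\to\infty$, and the numerical range of $V(s)$ lies in the closed sector*
$$
|\arg z+\tfrac12\arg s|\le\pi/4. \tag{6}
$$

**Proof.** Let $W=C(G-D)C$, so that $sW$ is positive real. It is first shown that $I-TW$ is invertible on $\mathbb C_+$ and that $sZ$ is positive real, where
$$
Z=W(I-TW)^{-1}/\sin\theta .
$$
In case 2 this is immediate, since $T=0$ and $Z=G$.

In case 1, apply (a) to $sW$ at the points $s$ and $\sigma$, and let $\sigma\downarrow0$. This gives
$$
\begin{bmatrix}\Re(sW(s))/\Re s&W(s)^*\\W(s)&E\end{bmatrix}\ge0 .
$$
Fix $x$, and put $y=W(s)x$ and $a=\Re(s\,x^*y)/\Re s$. By a Schur complement, $y=E^{1/2}\xi$ for some $\xi$ with $|\xi|^2\le a$. Thus (4) yields
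$$
y^*Ty\le|\xi|^2\le a. \tag{7}
$$

Suppose that $\theta>\Theta$ and $(I-TW(s))x=0$. Then $x=Ty$, so $a=y^*Ty$. Strictness in (4) forces $\xi=0$, and hence $y=0$ and $x=0$. So $\det(I-TW)$ has no zeros in $\mathbb C_+$. By Hurwitz's theorem the same holds for $\theta=\Theta$, because the determinant tends to $1$ as $s=\sigma\to\infty$.

For $v=(I-TW(s))x=x-Ty$, inequality (7) now gives
$$
\sin\theta\;\Re(s\,v^*Z(s)v)=(a-y^*Ty)\,\Re s\ge0,
$$
so $sZ$ is positive real.

Define $V(s)=s^{-1/2}(sZ(s))^{1/2}$. By (b), $V$ is analytic, $V^2=Z$, $V(\sigma)\to0$, and (6) holds. In particular $V$ is accretive. Finally,
$$
U^T\begin{bmatrix}I\\G\end{bmatrix}C=\begin{bmatrix}I+DW\\W\end{bmatrix}=\begin{bmatrix}I+Z\cos\theta\\Z\sin\theta\end{bmatrix}(I-TW), \tag{8}
$$
which proves (5). ∎

The scalar loop is as follows. Put $\beta=(\pi-\theta)/4\in(0,\pi/4)$, and let $q(w)=1+2w\cos2\beta+w^2$, a Hurwitz polynomial. Define the stable functions
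$$
\gamma=\frac1{q(w)}\begin{bmatrix}1+w^2\cos\theta\\w^2\sin\theta\end{bmatrix},\qquad
\kappa=\begin{bmatrix}\kappa_1\\ \kappa_2\end{bmatrix}=\frac1{1+w}\begin{bmatrix}-\cos\beta-w\cos3\beta\\ \sin\beta+w\sin3\beta\end{bmatrix},
$$
and $\tilde\kappa=[\kappa_2\ \ {-\kappa_1}]$. Since $\theta+4\beta=\pi$, the numerator of $\tilde\kappa\gamma$ is
$$
(1+w^3)\sin\beta+(w+w^2)\sin3\beta=(1+w)q(w)\sin\beta,
$$
and $|q(j\omega)|^2=1-2\omega^2\cos\theta+\omega^4$. Therefore
$$
\tilde\kappa\gamma=\sin\beta,\qquad\tilde\kappa\kappa=0,\qquad|\gamma(j\omega)|=|\tilde\kappa(j\omega)|=1. \tag{9}
$$

**Theorem 6.** *Let $\theta$ be admissible for $G\in\mathbf N_e$, and suppose that $\tan\beta$ is not an eigenvalue of $G(\infty)$. With $V$ as constructed in Lemma 5, the controller*
$$
\bar G=\bar N\bar M^{-1},\qquad\begin{bmatrix}\bar N\\\bar M\end{bmatrix}=U\kappa(V), \tag{10}
$$
*is well defined and satisfies $b(G,\bar G)\ge\sin\beta$. Consequently, every $G\in\mathbf N_e$ with a DC gain satisfies*
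$$
b_{\rm opt}(G)\ge\sin\frac{\pi-\Theta(G(\infty),G(0))}4 .
$$

**Proof.** As $\sigma\to\infty$, $\bar M(\sigma)$ tends to $C(I\sin\beta-D\cos\beta)$, which is invertible. So $\bar G$ is meromorphic. Set
$$
P=\frac1{\sin\beta}\,U\gamma(V)\tilde\kappa(V)U^T .
$$
By (c) and (9), $P\in\mathbf H_\infty$ and $\|P\|_\infty\le1/\sin\beta$. The identities (9) also give $PU\gamma(V)=U\gamma(V)$ and $PU\kappa(V)=0$.

Thus, wherever $\bar M(s)$ is invertible, $P(s)$ is the identity on the graph of $G(s)$ and vanishes on $\{(\bar G(s)y,y)\}$. These two $n$-dimensional subspaces are therefore complementary, and $P=P(G,\bar G)$.

For the last claim, let $\theta\downarrow\Theta$ while avoiding the finitely many excluded values. ∎

**Corollary 7.** *Let $G\in\mathbf N_e$ be strictly proper. Put $V=s^{-1/2}(sG)^{1/2}$ and $\mu=1+\sqrt2$. Then*
$$
\bar G=-(\mu I+V)(I+\mu V)^{-1}
$$
*belongs to $\mathbf H_\infty$ and satisfies $b(G,\bar G)\ge\sin(\pi/8)$.*

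**Proof.** Take $\theta=\pi/2$ in Theorem 6, so that $U=I$ and $\cot\beta=\mu$. Boundedness of $\bar G$ follows from (c). ∎

For $G=1/s^2$ one has $V=1/s$, and $\bar G$ is the familiar lead compensator for the double integrator. The corollary says that this compensator works for every strictly proper negative imaginary plant once its integrator is replaced by $\sqrt G$.

## 4 Negative imaginary controllers

The controller (10) is now shown to lie in $\hat{\mathbf N}$ under a sign condition that every strictly proper plant in $\mathbf N$ meets. The first step is to extend it to the imaginary axis, including the poles of the plant.

**Lemma 8.** *Let $\theta$ be admissible for $G\in\mathbf N$. Then $X=(I+V)^{-1}$ belongs to $\mathbf S$, and $\Im[X^*(I-X)]\le0$ at $s=j\omega$ for all $\omega>0$.*

**Proof.** Fix a boundary point $s_0$ of $\hat{\mathbb C}_+$. The graph of $G(s)$ converges as $s\to s_0$. This is clear unless $s_0$ is a pole. At a pole, write $G=\mp jR/(s-s_0)+H$ with $R\ge0$ and $H$ continuous, and let $\Lambda$ be the orthogonal projection onto the range of $R$. Then
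$$
\begin{bmatrix}I\\G\end{bmatrix}\big((s-s_0)\Lambda+I-\Lambda\big)\to\begin{bmatrix}I-\Lambda\\\mp jR+H(s_0)(I-\Lambda)\end{bmatrix},
$$
and the limit is injective.

By (5), the graph of $V(s)^2$ is a fixed invertible linear image of the graph of $G(s)$. So it also converges, to a subspace $\mathcal Z$. This graph is the column space of $\left[\begin{smallmatrix}X^2\\(I-X)^2\end{smallmatrix}\right]$, a matrix that is injective for every $X$. Hence, for any cluster value $X_0$ of the bounded function $X$ at $s_0$, the corresponding column space is $\mathcal Z$. It suffices to show that $X_0$ is unique.

Since $2X_0-I$ is a contraction, $\ker X_0$ and $\ker(I-X_0)$ are orthogonal reducing subspaces. On the orthogonal complement of their sum, $X_0=(I+V_0)^{-1}$ with $V_0$ invertible and accretive. Thus
$$
\mathcal Z=(\{0\}\times\ker X_0)\oplus(\ker(I-X_0)\times\{0\})\oplus\operatorname{graph}V_0^2 .
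$$
So $\mathcal Z$ determines both kernels and $V_0^2$. Also $x^*X^*(I-X)x=(Xx)^*V(Xx)$ lies in the sector (6). Hence the numerical range of $V_0$ lies in the limiting sector.

If $s_0=\pm j\omega$ with $0<\omega<\infty$, it follows that $e^{\pm j\pi/4}V_0$ has its spectrum in $\mathbb C_+$. It is therefore the principal square root of $\pm jV_0^2$, and is unique.

If $s_0\in\{0,\infty\}$, first take a cluster value along the real axis. For this value (6) shows that $V_0^2$ has no negative eigenvalue. Since $V_0^2$ is the same for all cluster values, every $V_0$ has its spectrum in $\mathbb C_+$, and is again a principal square root.

The last assertion follows by letting $s\to j\omega$ in (6). ∎

**Theorem 9.** *Let $G\in\mathbf N$ satisfy $G(\infty)\le0\le G(0)$, and let $\theta$ be admissible.*

*(i) The controller (10) belongs to $\hat{\mathbf N}$ and satisfies $b(G,\bar G)\ge\sin\beta$.*

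*(ii) For $\epsilon>0$, the controller $\bar G_\epsilon=\bar G+\epsilon I/(s+1)$ belongs to $\mathbf N_s$ and satisfies $b(G,\bar G_\epsilon)\ge(\sin\beta-\epsilon)/(1+\epsilon)$. For all sufficiently small $\epsilon$, it also stabilises every $G'\in\mathbf N$ with $G'(\infty)\ge G(\infty)$ and $G'(0)\le G(0)$.*

**Proof.** Since $D\le0$, Theorem 6 applies. By Lemma 8 and (c), $\bar N,\bar M\in\mathbf S$. Define a Hermitian matrix $\Pi$ by
$$
v^*\Pi v=\Re(z_1^*z_2),\qquad\text{where}\quad U^Tv=\begin{bmatrix}z_1+z_2\cos\theta\\z_2\sin\theta\end{bmatrix}.
$$

Let $H$ be symmetric with $D\le H\le F$, and put $R=C(H-D)C$. Since $0\le R\le E$, there is a contraction $J$ with $R^{1/2}=E^{1/2}J$. So (4) gives $R^{1/2}TR^{1/2}\le I$. For $v=(Cx,HCx)$, the first equality in (8) gives $z_1=(I-TR)x$ and $z_2\sin\theta=Rx$. Thus $\sin\theta\;v^*\Pi v=x^*(R-RTR)x\geq 0$, that is,
$$
v^*\Pi v\ge0\quad\text{on the graph of }H. \tag{11}
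$$

Next, fix $s\in\hat{\mathbb C}_+$, and let $v=(\bar Nx,\bar Mx)$, $x_1=Xx$ and $x_2=(I-X)x$. The definition of $\kappa$ gives
$$
z_1\sin\theta=-(x_1\sin3\beta+x_2\sin\beta),\qquad z_2\sin\theta=x_1\sin\beta+x_2\sin3\beta .
$$
Because $\Re(x_1^*x_2)\ge0$ and $x_1+x_2=x$, it follows that
$$
\sin^2\theta\;v^*\Pi v\le-\sin\beta\sin3\beta\,|x|^2. \tag{12}
$$

If $\bar Mx=0$, then $v$ lies in the graph of $H=0$, and (11) and (12) force $x=0$. Hence $\bar M$ is invertible on the compact set $\hat{\mathbb C}_+$, and $\bar G\in\mathbf S$. The matrix $U$ preserves the form $(u,y)\mapsto\Im(y^*u)$. So at $s=j\omega$ with $\omega>0$, Lemma 8 gives
$$
\Im\big[(\bar Mx)^*\bar Nx\big]=\sin2\beta\;\Im(x_1^*x_2)\le0 .
$$
This proves (i).

The first two claims in (ii) follow from (i) and (3). By (12), the first inequality of Proposition 3 holds for $\bar G$ with $\Pi_0=\Pi_\infty=\Pi$. It therefore holds for $\bar G_\epsilon$ when $\epsilon$ is small. The matrices $\tau G'(0)$ and $\tau G'(\infty)$ lie between $D$ and $F$, so the second inequality follows from (11). ∎

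The controller $\bar G_\epsilon$ thus tolerates two kinds of uncertainty. It has a guaranteed gap-metric margin at $G$, and it stabilises all plants in $\mathbf N$ whose two gains lie between those of $G$.

**Remark 10.** Unlike in the positive real case, the controller has to depend on the plant. Fix a scalar $\bar G\in\mathbf S$ and $g>0$, and let $G_\nu=g\nu^2/(s^2+\nu^2)$. These plants share the same two gains, and $b(G_\nu,\bar G)=b(G_1,\bar G(\nu\,\cdot))$. If this margin stayed bounded below along a sequence $\nu\to0$, a pointwise limit would show that the constant $\bar G(0)$ stabilises $G_1$. That is impossible, since $g/(s^2+1-g\bar G(0))\notin\mathbf H_\infty$.

## 5 Sharpness of the guaranteed margin

The bound of Theorem 6 is attained for every pair of distinct gains, whether or not they commute.

**Theorem 11.** *Let $D\le F$ be real symmetric with $D\ne F$. Then*
$$
G_\star=D+C^{-1}E(I+s^2E)^{-1}C^{-1}
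$$
*belongs to $\mathbf N$, has $G_\star(\infty)=D$ and $G_\star(0)=F$, and satisfies $b_{\rm opt}(G_\star)=\sin((\pi-\Theta(D,F))/4)$. Hence (1) holds over $\mathbf N_e$, over $\mathbf N$, and over the rational members of $\mathbf N$.*

**Proof.** Diagonalising $E$ shows that $G_\star$ is $D$ plus a sum of undamped modes of the form (2), with the stated gains. In view of Theorem 6, only the upper bound remains.

Take $\theta=\Theta$. As $1$ is an eigenvalue of $E^{1/2}TE^{1/2}$, there is a real unit vector $v$ with $ETv=v$. For $G_\star$, the function $Z$ in Lemma 5 is symmetric, and
$$
Z\sin\theta=(I+s^2E-ET)^{-1}E .
$$
Since $(I+s^2E-ET)v=s^2Ev$, it follows that
$$
Zv=w^2v,\qquad v^TZ=w^2v^T,\qquad w=\frac1{s\sqrt{\sin\theta}} .
$$
The map $s\mapsto w$ is an automorphism of $\mathbb C_+$, and $w$ is used as the variable below.

Let $\bar G$ be any stabilising controller. Put $B=U\left[\begin{smallmatrix}v&0\\0&v\end{smallmatrix}\right]$ and $\hat P=B^TP(G_\star,\bar G)B$. By (8), $\hat P\gamma=\gamma$ and the range of $\hat P$ is spanned by $\gamma$. So $\hat P=\gamma\tilde\kappa\hat P/\sin\beta$, and (9) gives
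$$
\|\tilde\kappa\hat P\|_\infty=\sin\beta\,\|\hat P\|_\infty\le\frac{\sin\beta}{b(G_\star,\bar G)}. \tag{13}
$$

Define
$$
m(w)=\frac1{1+w}\begin{bmatrix}\sin\beta-w\sin3\beta\\\cos\beta-w\cos3\beta\end{bmatrix}.
$$
Then $|m(j\omega)|=1$. Expanding, and using $\cos3\beta=(2\cos2\beta-1)\cos\beta$, one finds
$$
\tilde\kappa m=\frac{1-w}{1+w},\qquad\det\begin{bmatrix}\gamma&m\end{bmatrix}=\cos\beta\,\frac{q(-w)}{q(w)} .
$$
The determinant vanishes at the two distinct points $e^{\pm2j\beta}\in\mathbb C_+$. There $m$ is a multiple of $\gamma$, so $\hat Pm=m$.

The function $f=\tilde\kappa\hat Pm$ therefore agrees at two points with the conformal map $(1-w)/(1+w)$ of $\mathbb C_+$ onto the unit disc. By the Schwarz–Pick lemma, $\|f\|_\infty\ge1$. Together with (13), this gives $b(G_\star,\bar G)\le\sin\beta$. ∎

Taking $D=0$ and $\|F\|\to\infty$ shows that the constant in Corollary 7 cannot be improved.

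## 6 Margins along the homotopy

Proposition 3 gives stability for all $\tau\in[0,1]$ at once. The corresponding worst-case margin is
$$
h(g)=\inf_G\ \sup_{\bar G}\ \inf_{\tau\in[0,1]}b(\tau G,\bar G),
$$
where $G$ ranges over the members of $\mathbf N$, of all sizes, with $G(\infty)=0$ and $G(0)\le gI$.

**Theorem 12.** *As $g\to\infty$,*
$$
h(g)=\frac{\pi^2}{2\log g}\Big(1+O\big((\log g)^{-1/2}\big)\Big).
$$
*The same holds if the controllers are restricted to $\mathbf N_s$.*

**Proof.** Let $L=\log g$ be large, and put $G_g(p)=1/(p^2+1/g)$.

*Lower bound for $G_g$.* Set
$$
\delta=L^{-1/2},\quad\Omega_1=\frac{g^{-1/2}}L,\quad\Omega_2=L^2,\quad\alpha=\frac{\pi/2-2\delta}{\log(\Omega_2/\Omega_1)}=\frac\pi L(1+O(\delta)),
$$
and define
$$
\psi(p)=\delta+\alpha\int_{\Omega_1}^{\Omega_2}\frac{d\nu}{p+\nu},\qquad k=-\cot\psi .
$$
On $\hat{\mathbb C}_+$ one has $\delta\le\Re\psi\le\pi/2-\delta$ and $|\Im\psi|\le\alpha\pi/2$, so $k\in\mathbf S$. The function $k$ is negative for real $p$, and $\Im k$ has the opposite sign to $\Im p$. So for $\tau>0$, $p^2+1/g-\tau k(p)$ has no zero with $\Re p\ge0$. It follows that $P_\tau=P(\tau G_g,k)\in\mathbf S$, which is also clear for $\tau=0$.

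For $\omega\ge0$, $\omega\ne g^{-1/2}$, write $\tau G_g(j\omega)=\tan\phi$ with $|\phi|<\pi/2$. Then
$$
\|P_\tau(j\omega)\|^{-2}=\frac{\sin^2(\Re\psi+\phi)+\sinh^2(\Im\psi)}{\cosh(2\Im\psi)} .
$$
If $\omega<g^{-1/2}$, then $\phi\ge0$. If $\omega>L$, then $-2L^{-2}\le\phi\le0$. In both cases $\sin(\Re\psi+\phi)\ge\sin(\delta/2)$. In the remaining band,
$$
|\Im\psi|=\alpha\Big(\arctan\frac{\Omega_2}\omega-\arctan\frac{\Omega_1}\omega\Big)\ge\alpha\Big(\frac\pi2-\frac2L\Big).
$$
Hence, uniformly in $\tau$,
$$
\|P_\tau\|_\infty^{-1}\ge\frac{\pi^2}{2L}(1-O(\delta)). \tag{14}
$$

*Lower bound for a general plant.* The angle $\theta=\arctan g$ is admissible for $G$, and $U=I$. Put $r=(\sin\theta)^{-1/2}$, and regard $k$ and $P_\tau$ as functions of $w=r/p$. In this variable $G_g=\gamma_2/\gamma_1$, where $\gamma_1,\gamma_2$ are the entries of $\gamma$. So $P_\tau$ fixes $(\gamma_1,\tau\gamma_2)$ and annihilates $(k,1)$.

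Let $\bar G=k(V)$. As in Theorem 6, $P(\tau G,\bar G)=P_\tau(V)$. By (c), $b(\tau G,\bar G)$ satisfies the lower bound (14).

By Lemma 8, $\bar G\in\mathbf S$. Since $\det X$ is a nonzero element of $\mathbf S$, $X(j\omega)$ is invertible for a dense set of $\omega>0$. At these frequencies $V=X^{-1}-I$ satisfies $\Im V\le0$. Therefore
$$
\Psi=\delta I+\alpha\int_{\Omega_1}^{\Omega_2}V(rI+\nu V)^{-1}d\nu
$$
has $\Im\Psi\le0$. Each term in
$$
\bar G=-\cot\Psi=\lim_{i\to\infty}\sum_{|l|\le i}(l\pi I-\Psi)^{-1}
$$
then has a negative semidefinite imaginary part. By continuity, $\bar G\in\hat{\mathbf N}$. Adding $\epsilon I/(s+1)$ gives a controller in $\mathbf N_s$, and by (3) the loss is arbitrarily small, uniformly in $\tau$.

*Upper bound.* The plant $G_g$ is among those in the definition of $h(g)$. Let $k$ now be any controller with $b(\tau G_g,k)\ge b_0$ for all $\tau\in[0,1]$. It may be assumed that $b_1=b_0-L^{-2}>0$. The case $\tau=0$ shows that $k\in\mathbf H_\infty$. In terms of the chordal metric
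$$
\chi(z,z')=\frac{|z-z'|}{\sqrt{(1+|z|^2)(1+|z'|^2)}},
$$
the hypothesis says that $\chi\big(k(s),1/(\tau G_g(s))\big)\ge b_0$ for $s\in\mathbb C_+$ and $0<\tau\le1$.

Substitute $s=(e^{2\zeta}-1/g)^{1/2}\in\mathbb C_+$, where $\zeta=\xi+j\eta$ lies in the rectangle
$$
-L/2<\xi<-\log L,\qquad|\eta|<\pi/2 .
$$
There $1/G_g=e^{2\zeta}$ has modulus below $L^{-2}$. By the triangle inequality,
$$
\chi(k,\lambda e^{2j\eta})\ge b_1\quad\text{for all }\lambda\ge0 .
$$
In particular, $-ke^{-2\zeta}$ omits $(-\infty,0]$. So $k=-e^{x+jy}$ with $x+jy$ analytic in $\zeta$ and $|y-2\eta|<\pi$. The choice $\lambda=e^x$ gives $\cos((y-2\eta)/2)\ge b_1\cosh x$, and hence
$$
|y-2\eta|\le\pi-2b_1\cosh x .
$$
Take $\eta_0<\pi/2$ so close to $\pi/2$ that $b_2=b_1-(\pi/2-\eta_0)>0$. Then
$$
\pm y(\xi,\pm\eta_0)\ge2b_2\cosh x(\xi,\pm\eta_0). \tag{15}
$$

With $K=\sqrt L$, define the averages
$$
\bar x(t,\eta)=\frac1K\int_t^{t+K}x(\xi,\eta)\,d\xi,\qquad A(t)=\frac1{2\eta_0}\int_{-\eta_0}^{\eta_0}\bar x(t,\eta)\,d\eta .
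$$
The Cauchy–Riemann equation $x_\eta=-y_\xi$ gives $|\bar x_\eta|\le2\pi/K$, so that $|\bar x(t,\pm\eta_0)-A(t)|\le\pi^2/K$. The equation $x_\xi=y_\eta$, inequality (15) and Jensen's inequality then give
$$
A'(t)=\frac1{2\eta_0K}\int_t^{t+K}\big(y(\xi,\eta_0)-y(\xi,-\eta_0)\big)d\xi\ \ge\ \frac{4b_2}\pi e^{-\pi^2/K}\cosh A(t).
$$
This holds on an interval of length $L/2-\log L-K$, while $\int_{\mathbb R}dA/\cosh A=\pi$. Letting $\eta_0\uparrow\pi/2$ yields
$$
b_0\le L^{-2}+\frac{\pi^2e^{\pi^2/K}}{2L-4\log L-4K}=\frac{\pi^2}{2L}\big(1+O(L^{-1/2})\big).\qquad∎
$$

The upper bound is a gain–phase argument in the spirit of Bode (1945). The controller must stay away from the real axis across the whole range of crossover frequencies, which forces its gain to keep rising. Only a bounded rise is available in the chordal metric.

## 7 Reconciliation with existing results

For a positive real plant, the controller $-I$ gives a margin of at least $1/\sqrt2$. Formula (1) tends to this value as $\Theta\downarrow0$, and equals $1/\sqrt{4+2\sqrt2}$ at $\Theta=\pi/2$. The passivity bound and the level singled out by Kanno et al. (2007) thus lie on a single curve.

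For rational plants, the results can be restated as a bound on the LQG characteristic values. These were studied for symmetric passive systems by Opdenacker and Jonckheere (1985).

**Proposition 13.** *Let $G\in\mathbf N_e$ be nonzero, rational and strictly proper, with minimal realisation $(A_G,B_G,C_G)$. Let $Y_c$ and $Y_f$ be the stabilising solutions of*
$$
\begin{aligned}
A_G^TY_c+Y_cA_G-Y_cB_GB_G^TY_c+C_G^TC_G&=0,\\
A_GY_f+Y_fA_G^T-Y_fC_G^TC_GY_f+B_GB_G^T&=0.
\end{aligned}
$$
*Then $\lambda_{\max}(Y_cY_f)\le3+2\sqrt2$. If $G$ has a DC gain, the bound improves to $\cot^2\big((\pi-\arctan\|G(0)\|)/4\big)$.*

**Proof.** By Glover and McFarlane (1989), $b_{\rm opt}(G)^{-2}=1+\lambda_{\max}(Y_cY_f)$. This value comes from a Nehari problem, so it is unchanged when irrational controllers are allowed. The claims follow from Corollary 7 and Theorem 6. ∎

Khong et al. (2023, Theorem 3) show that a stable rational controller stabilises all strictly proper rational negative imaginary plants exactly when it is strictly negative imaginary with negative definite DC gain. By Remark 10, no scalar controller of this kind has a uniform margin over the class. Corollary 7 shows that a uniform margin becomes available once the controller may depend on the plant.

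## 8 Numerical examples

### 8.1 Rational transfer functions

The plant $G=0.2/(s^2+1)$ is used as an illustration by Khong et al. (2018). The controller there has DC gain $4$, so evaluation at $s=0$ shows that its margin is below $0.048$.

Up to a scaling of frequency, this plant is $G_\star$ with $\Theta=\arctan0.2$. Hence $b_{\rm opt}(G)\approx0.671$. Here $V=1/(s\sqrt{\cos\Theta})$, and (10) gives the optimal controller
$$
\bar G\approx\frac{0.601-0.741s}{0.812+0.671s}\in\mathbf N_s .
$$
By Theorem 9, every strictly proper plant in $\mathbf N$ with $G(0)\le0.2I$ admits a controller in $\hat{\mathbf N}$ with at least this margin.

For a pair of gains that do not commute, take
$$
D=\begin{bmatrix}0&0\\0&-1\end{bmatrix},\qquad F=\begin{bmatrix}1&1\\1&1\end{bmatrix}.
$$
With $t=\cot\theta$, one has $\det[I+DF-t(F-D)]=t^2-3t$. Thus $\Theta=\pi/2$, and the worst-case optimal margin is $\sin(\pi/8)\approx0.383$.

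### 8.2 Irrational transfer functions

An undamped free rod, with force and position colocated at one end, has the normalised transfer function $G=\rho\coth(s)/s$ with $\rho>0$. It has a free body mode and infinitely many imaginary-axis poles. Since $\coth s$ is positive real, $G\in\mathbf N_e$. Corollary 7 gives a stable controller with margin at least $\sin(\pi/8)$ for each $\rho$, without modal truncation.

If the far end is clamped and $\rho=1$, then $G=\tanh(s)/s$ and $\Theta=\pi/4$. Theorem 6 raises the guarantee to $\sin(3\pi/16)\approx0.556$.

## 9 Conclusions

The DC and instantaneous gains of a negative imaginary plant determine the worst case of its optimal stability margin through a single angle. For plants in $\mathbf N$ with $G(\infty)\le0\le G(0)$, the guarantee is met by a stable negative imaginary controller. For strictly proper plants in $\mathbf N$, the margin that can be guaranteed along the whole homotopy decays like the reciprocal of the logarithm of the DC gain.

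The controllers constructed here are in general irrational, even for rational plants. Whether a negative imaginary controller of the same order as the plant can meet the guarantee is left open, as is the exact value of $h(g)$ at finite $g$.

## References

Bode, H. W. (1945). *Network Analysis and Feedback Amplifier Design*. Van Nostrand.

Georgiou, T. T., and Smith, M. C. (1990). Optimal robustness in the gap metric. *IEEE Trans. Automat. Control*, 35.

Glover, K., and McFarlane, D. (1989). Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty. *IEEE Trans. Automat. Control*, 34.

Kanno, M., Hara, S., and Onishi, M. (2007). Characterization of easily controllable plants based on the finite frequency phase/gain property: a magic number $\sqrt{4+2\sqrt2}$ in $H_\infty$ loop shaping design. *Proc. American Control Conference*.

Kato, T. (1966). *Perturbation Theory for Linear Operators*. Springer.

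Khong, S. Z., Petersen, I. R., and Rantzer, A. (2018). Robust stability conditions for feedback interconnections of distributed-parameter negative imaginary systems. *Automatica*, 90. arXiv:1707.09602.

Khong, S. Z., Zhao, D., and Lanzon, A. (2023). Converse negative imaginary theorems. arXiv:2306.02016.

Lanzon, A., and Chen, H.-J. (2017). Feedback stability of negative imaginary systems. *IEEE Trans. Automat. Control*, 62.

Lanzon, A., and Petersen, I. R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Trans. Automat. Control*, 53.

Mabrok, M. A. (2022). Finding the nearest negative imaginary system with application to near-optimal controller design. arXiv:2204.00952.

Mabrok, M. A., Kallapur, A. G., Petersen, I. R., and Lanzon, A. (2014). Generalizing negative imaginary systems theory to include free body dynamics: control of highly resonant structures with free body motion. *IEEE Trans. Automat. Control*, 59.

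Opdenacker, P. C., and Jonckheere, E. A. (1985). LQG balancing and reduced LQG compensation of symmetric passive systems. *Int. J. Control*, 41.

Pates, R. (2022). Passive and reciprocal networks: from simple models to simple optimal controllers. arXiv:2201.12228.

Paulsen, V. (2002). *Completely Bounded Maps and Operator Algebras*. Cambridge University Press.

Xiong, J., Petersen, I. R., and Lanzon, A. (2010). A negative imaginary lemma and the stability of interconnections of linear negative imaginary systems. *IEEE Trans. Automat. Control*, 55.
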